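# When Does a Large Clique Minor Make Hopfield Networks Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that there is a constant $k$ such that finding a stable state of a Hopfield network is PLS-complete on *every* class of $k$-connected graphs of degree $N^{o(1)}$ in which polynomially large clique minors can be constructed. Here $N$ is the number of vertices, weights are signed integers, and all thresholds may be zero. Under randomized reductions, polynomially large treewidth can replace the clique minors. Hardness follows for almost every regular graph of sufficiently large fixed degree, and for a family of bounded-degree graphs of logarithmic girth. Connectivity two is not enough unless all of PLS is tractable: a stable state can be found in polynomial time whenever every cycle contains a vertex of degree two.

## 1 Introduction

Which interconnection graphs make Hopfield networks hard? Schäffer and Yannakakis [19] proved that finding a stable state is PLS-complete, and Elsässer and Tscheuschner [8] proved this for graphs of degree five. These reductions design their own graphs. We ask what happens when the graph is handed to us and only the weights may be chosen.

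For states of *minimum energy* the answer is essentially treewidth [4, 7]. The reason is that edges can be deleted by making them light and contracted by making them heavy, so a graph is at least as hard as its minors. Parberry and Tseng [16] proposed the same principle for stable states. They call a class of graphs *pliable* if every graph can be efficiently embedded as a minor in one of its members, and their Lemma 4.1 asserts that every pliable class is PLS-complete. However, their argument tracks only global optima. A heavy path need not be constant in a stable state, so it does not behave like a contracted vertex.

We show that the assertion fails unless every problem in PLS can be solved in polynomial time. The counterexample is a pliable class of 2-connected graphs of degree three. Our main result is that the assertion becomes true for graphs of degree $N^{o(1)}$ once the connectivity exceeds an absolute constant. Nothing else is assumed about the local structure of the graph. In particular it may have no short cycles, in which case no fixed gadget containing a cycle occurs in it. Among such graphs we also obtain, under randomized reductions, hardness from polynomial treewidth alone. We know of no earlier PLS-hardness result for random regular interconnection graphs or for graphs of unbounded girth.

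Three sections follow. Section 2 fixes terminology. Section 3 gives the polynomial-time algorithm. Section 4 proves the hardness results by means of a structure called a board, which takes the place of the embedding in [16].

## 2 Background

The first subsection concerns networks, and the second concerns graph minors. Logarithms are to base two.

### 2.1 Hopfield Networks and PLS

A Hopfield network is a graph with integer edge weights $w_{uv}$ and integer biases $\theta_v$ (negated thresholds), written in binary. A state assigns $\sigma_v=\pm1$ to each vertex. The *excitation* of $v$ is $h_v=\theta_v+\sum_u w_{uv}\sigma_u$, and the state is *stable* if $\sigma_vh_v\ge0$ for all $v$.

Finding a stable state is in PLS. We reduce from the following form of the circuit problem proved PLS-complete in [13].

**LocalOpt.** Given circuits $f:\{0,1\}^d\to\{0,\dots,2^r-1\}$ and $g:\{0,1\}^d\to\{0,1\}^d$, find $x$ with $f(g(x))\le f(x)$.

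As in [16], edges may have weight zero. This is only a convenience: multiplying everything by the number of vertices and then replacing zero edge weights by 1 creates no new stable state.

### 2.2 Clique Models

A *$K_t$-model* consists of $t$ disjoint, connected, pairwise adjacent vertex sets, called *branch sets*. A class is *pliable* if a member together with a $K_t$-model can be constructed in time polynomial in $t$. This is equivalent to the definition in [16].

Fix a $K_t$-model in $G$. For $|X|<t$, let $\beta(X)$ be the component of $G-X$ that contains all branch sets missing $X$. Say that $X$ *blocks* $Z$ if $Z\cap\beta(X)=\emptyset$. A set $Z$ with $|Z|<t$ is *free* if no set of fewer than $|Z|$ vertices blocks it. In a graph $G-D$ we use the branch sets that miss $D$. We need three facts.

**(F1)** If $X$ blocks $Z$, then $\beta(X)\subseteq\beta(Z)$. Hence blocking is transitive, and a smallest blocker of any set is free. A smallest blocker can be found with one minimum cut computation per branch set.

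**(F2)** If $Z$ is free and misses the branch set $B$, Menger's theorem gives a *fan*: a path from each vertex of $Z$ to $B$, the paths being disjoint outside $B$. After its first vertex, each path lies in $\beta(Z)$. Choosing $B$ to miss $X$ shows that $|Z\setminus\beta(X)|\le|X|$ whenever $|Z|+|X|<t$.

**(F3)** If $C$ blocks a free set $Z$ and $|C|=|Z|$, then truncating a fan gives $|Z|$ disjoint paths from $Z$ to $C$ inside $(Z\cup\beta(Z))\setminus\beta(C)$.

## 3 Networks with Subdivided Cycles

Local search is known to converge quickly on trees [14], and for maximum cut on cubic graphs [17]. The following algorithm does not use local search, and it allows arbitrary weights and thresholds.

**Theorem 3.1** *If every cycle of the interconnection graph contains a vertex of degree two, a stable state can be found in polynomial time.*

PROOF: Let $U$ be a minimal set of degree-two vertices meeting every cycle. Adjacent vertices of degree two lie on the same cycles, so $U$ is independent. By negating variables, make all weights in the forest $G-U$ nonnegative. Each $a\in U$ will take the sign $F_a$ of its excitation, with ties resolved as $+1$. Thus $F_a$ is a function of the two neighbors of $a$.

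We fix the forest vertices in rounds. Let $R\neq\emptyset$ be the set of those not yet fixed. For $v\in R$, a neighbor $a\in U$ and $s=\pm1$, let $m_{av}(s)$ be the minimum of $s\,w_{av}F_a$ over states that have $\sigma_v=s$ and respect the fixed vertices. Let $\theta'_v$ be $\theta_v$ plus the contributions of fixed forest neighbors, and put
$$b_v(s)=s\theta'_v+\sum_a m_{av}(s).$$

We claim that $\sum_{v\in R}(b_v(1)+b_v(-1))\ge0$. Put $M_{av}=m_{av}(1)+m_{av}(-1)$, and consider $a\in U$ with neighbors $u,v$. The quantities $M$ are invariant under negating variables, so for this calculation assume $w_{au},w_{av}\ge0$. Then $F_a(\sigma_u,\sigma_v)$ is monotone. If only $u$ lies in $R$, monotonicity gives $M_{au}\ge0$. If both lie in $R$ and $M_{au}<0$, then $F_a(1,-1)=-1$ and $F_a(-1,1)=1$. This forces $w_{av}>w_{au}$ and $F_a=\sigma_v$, so $M_{au}+M_{av}=2w_{av}-2w_{au}>0$. The case $M_{av}<0$ is symmetric, and the claim follows.

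Choose $s$ with $\sum_{v\in R}b_v(s)\ge0$. Writing $w(X,Y)$ for the total weight between two sets, define
$$\Phi(X)=\sum_{v\in X}b_v(s)-w(X,R\setminus X).$$
Start with $X=R$, and repeatedly remove any $v\in X$ for which
$$b_v(s)+w(v,X)-w(v,R\setminus X)<0.$$
Each removal strictly increases $\Phi$. Since $\Phi(R)\ge0=\Phi(\emptyset)$, the process stops at a nonempty $X$. Fix all of $X$ to $s$. Each of its vertices is now stable however the rest of $R$ is set, so we may proceed to the next round. □

Subdividing every edge of every 2-connected cubic graph gives a pliable class covered by Theorem 3.1. This is the promised counterexample.

Neither global optimization nor simulation would prove Theorem 3.1. Minimizing energy is NP-hard on subdivided graphs, since a subdivided edge with weights $1,-1$ simulates an edge of a maximum cut instance. Executions can also be exponentially long, by a doubling construction in the spirit of [10]. Using geometrically decreasing weights, let $x_{i+1}$ be the conjunction of two degree-two vertices that compute $x_i$ and $\neg x_i$. Each change of $x_i$ can then be followed by two changes of $x_{i+1}$.

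## 4 PLS-completeness Results

Put $c=29$, $p=c^2$ and $k=3\cdot64^{4p}$. A set *dominates* another if it contains a neighbor of each vertex of the other.

A *socket* consists of a copy of $K_c$ with every edge subdivided at least once, together with $p$ connected sets called *ports*. The ports are disjoint from each other and from the subdivision, and each port dominates the subdivision. The $c$ original vertices are the *pins*. An *$m$-board* consists of $m$ disjoint sockets whose $mp$ ports are pairwise adjacent.

We first show that boards are hard, and then that highly connected graphs with large clique minors contain boards.

### 4.1 Wired Networks

A long path can reliably copy a state in one direction, but it also pulls on its source. The following model records this effect.

A *wired network* has nodes with integer biases, undirected *links* and directed *wires*, both with integer weights. The excitation $h_v$ counts the bias, the links at $v$ and the wires entering $v$. The *load* $\lambda_v$ is the total absolute weight of the wires leaving $v$. A node is *settled* if $\sigma_vh_v\ge-\lambda_v$, and a state is settled if every node is. A *module* is a component of the graph of links.

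In formulas, the name of a node denotes its bit $(1+\sigma)/2$, so a term $2Wx$ represents a connection of weight $W$. A node with excitation $W(3-2x-2x')$ and load less than $W$ computes NAND whenever it is settled. We call it a *gate of scale $W$*. Copies, negations and constants are similar. Any circuit of fan-out two can therefore be built from wires, with scales that decrease by a factor of three along a topological order.

**Lemma 4.1** *LocalOpt reduces in polynomial time to finding a settled state of a wired network in which each module has at most $c$ nodes and each node meets at most seven wires.*

The network performs a binary search on the value of $f$ in which every positive answer carries a witness, an idea familiar from bounded arithmetic [3]. Each witness is checked by a signal that travels around a loop and returns with almost its original weight. The returning signal nearly cancels the load on its source, so a very weak input can operate a very strong check.

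PROOF: For $1\le i\le r$ and $u\in\{0,1\}^{i-1}$, let $[u]$ be the number with binary expansion $u10^{r-i}$. The usual translation of circuits gives a CNF formula $\varphi_i(u,x,x')$, with at most three occurrences of each variable, and a circuit $\psi_i$ such that
$$\varphi_i(u,x,x')\ \Rightarrow\ f(x)\ge[u]\ \Rightarrow\ \varphi_i(u,x,\psi_i(u,x)).$$
Evaluate $\varphi_i$ one literal at a time by a branching program of width three, which remembers whether the current clause is satisfied and whether an earlier clause has failed. Its layers are $0,\dots,T$. Layer 0 is the start state, and layer $T$ consists of an accepting state $a$ and a rejecting state $\bar a$. Every other layer has at most three states. Each state $s$ before layer $T$ reads one variable and has outgoing arcs $s_0,s_1$.

*Nodes.* Stage $i$ has a node for each state and each arc, and four nodes $z_i,\ell_i,e_i,b_i$. For each variable it has a *cell* $q$ and a *driver* $q^*$. Each cell of $x$ also has a *readout* $y$. Let $\hat x$ be the vector of readouts of the last stage with $z_i=1$, or $0^d$ if there is none. Circuits of gates compute the following:

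- the drivers of $u$, $x$ and $x'$ in stage $i$, which are $z_1\cdots z_{i-1}$, $g(\hat x)$ and $\psi_i(z_1\cdots z_{i-1},g(\hat x))$ respectively;
- $e_i$, which is 1 exactly when all cells of $u$ in stage $i$ equal their drivers;
- $b_i$, which is 1 exactly when all cells in stage $i$ equal their drivers.

*Scales.* Make a list as follows. For $i=1,\dots,r$ in turn, list the drivers of $u$, the cells of $u$, the circuit for $e_i$, the node $z_i$, and the readouts. Then list the circuits for all remaining drivers, the remaining cells, and the circuits for the $b_i$. Wires between listed nodes will run forward. Insert copy gates so that each listed node has at most two outgoing wires.

Put $P=2T+2$ in each stage. Give the listed nodes scales $W_v$, each three times the next, the last being three times the largest $P$. Let $J$ be three times the first scale, and put $A_j=J-2j$ and $B_j=A_j-1$.

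*Excitations.* We omit the stage index. Let $I_s$ be the sum of the bits of the arcs entering $s$, with $I_s=\ell$ for the start state. For a state $s$ in layer $j<T$ that reads $q$, set
$$\begin{aligned}
h_s&=A_j(2I_s-1)+B_j(2s_0+2s_1-1),\\
h_{s_0}&=B_j(2s-1)-2Jq,\\
h_{s_1}&=B_j(2s-1)-2J(1-q).
\end{aligned}$$
For the other nodes set
$$\begin{aligned}
h_q&=W_q(2q^*-1)+2W_y\,y+2J\textstyle\sum_{s\text{ reads }q}(s_1-s_0),\\
h_y&=W_y(2q+2z-3),\\
h_z&=W_z(2\ell+2a+2e-5),\\
h_a&=A_T(2I_a-1)+2W_z\,z,\\
h_{\bar a}&=A_T(2I_{\bar a}-1),\\
h_\ell&=B_T(1-2a-2\bar a)+2W_z\,z+P(2b-1),
\end{aligned}$$
omitting the term in $y$ from $h_q$ if $q$ has no readout.

The pairs $ss_0,\ ss_1,\ qs_0,\ qs_1,\ qy,\ z\ell,\ za$ have symmetric coefficients and are links. All other connections are wires. At most nine states read a cell, so a module has at most $2+9\cdot3=29$ nodes. At most six arcs enter a state, which gives the bound on wires.

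A listed node $v$ has load at most $2W_v/3$. A state in layer $j<T$ has load 0, and its arcs have load $B_j-1$. The nodes $a,\bar a$ have load $A_T-1$, and $\ell$ has load $J$.

*Settled states.* In a settled state all gates are correct, $y=q\wedge z$, and $z=\ell\wedge a\wedge e$. The arc of $s$ selected by $q$ equals $s$, and the other arc is 0. Since $A_j>B_j$, it follows that $s=I_s$ whenever $I_s\in\{0,1\}$.

By induction on layers, all arcs are 0 if $\ell=0$, and the arcs mark the computation path if $\ell=1$. Writing $\varphi$ for the value of the formula on the cells, we get
$$I_a=\ell\varphi,\qquad \bar a=I_{\bar a}=\ell(1-\varphi).$$

Suppose $z_i=1$. Then $\ell=a=e=1$. If $\varphi=0$, then $\bar a=1$ and $h_\ell\le-3B_T+2W_z+P<-J$, so $\ell$ is unsettled. Hence $\varphi=1$, and the readouts of stage $i$ form a vector $x$ with
$$f(x)\ge[z_1\cdots z_{i-1}].\tag{1}$$

Suppose $z_i=0$. Then $a=I_a$, so $a+\bar a=\ell$. If $\ell\ne b$, then $\sigma_\ell h_\ell=-B_T-P=-J-1$, which is impossible. So $\ell=b$. If both are 0, then all arcs and readouts of the stage are 0. Each cell then has excitation $W_q(2q^*-1)$ and equals its driver, contradicting $b=0$. Thus $\ell=b=1$, all cells equal their drivers, and $e=1$. As $z=0$, we have $\varphi=a=0$, and therefore
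$$f(g(\hat x))<[z_1\cdots z_{i-1}].\tag{2}$$

Let $\zeta$ have binary expansion $z_1\cdots z_r$. By (1), $f(\hat x)\ge\zeta$. If $f(g(\hat x))>\zeta$, the first bit at which these numbers differ contradicts (2). Hence $\hat x$ solves the instance. □

We next implement links by paths of equal weights, with a weak circuit breaking the ties along each path. Weak circuits that inspect a network and break its ties were used in [8].

**Lemma 4.2** *Given a LocalOpt instance of size $n$ and a graph $H$ with an $m$-board, where $m$ is a suitable fixed polynomial in $n$, one can compute in polynomial time weights on $H$, with zero thresholds, such that every stable state yields a solution.*

PROOF: Let $\mathcal W$ be the network of Lemma 4.1. Order its nodes, and order the ends of each link. For a link $e=uv$ of weight $w$, define
$$\gamma_e=\begin{cases}\sigma_u&\text{if $v$ is the first unsettled node of }\mathcal W,\\ \operatorname{sgn}(w)\,\sigma_v&\text{otherwise.}\end{cases}$$
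Add a circuit of gates that reads each node of $\mathcal W$ through one wire and has a separate output gate for each $\gamma_e$. Multiply the original weights and biases by an integer exceeding the weight of every reading wire. By integrality, a node unsettled in $\mathcal W$ remains unsettled despite its extra load.

To remove the biases, add a binary tree of wires directed away from a root $\rho$, with a leaf for every node $v$ constructed so far. Replace $\theta_v$ by a wire of weight $\theta_v$ from that leaf. Give each tree wire a positive weight exceeding the load of its head. The resulting network $\mathcal W'$ has at most nine wires at each node.

Give each module of $\mathcal W'$ its own socket, and place its nodes on pins. In the appropriate sockets, reserve a private port for each end of each wire, for each link $e$, and for each output gate $\gamma_e$. There are enough, since $\binom c2+9c\le p$. Put $\eta=N^{-2}$, where $N=|V(H)|$, and assign weights as follows.

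- For a link $e=uv$ of weight $w$, let $P_e$ be the subdivided edge between its pins. Give its edges weight $|w|$, except that the edge at $v$ has weight $w$.
- For a wire $u\to v$ of weight $w$, take a path from pin $u$ through its two ports to pin $v$, rooted at $u$. Give the last edge weight $w$.
- For each link $e$, take a tree rooted at the pin of $\gamma_e$ that runs through the two reserved ports and whose leaves are the inner vertices of $P_e$. It exists because ports dominate. Give the leaf edges weight $\eta$.

Call the rooted paths and trees *conductors*. Working upward from the leaves, give every other conductor edge the weight $\eta$ plus the total absolute weight of the edges immediately below it. All remaining edges get weight zero. Multiplying by $N^2$ makes the weights integral.

Consider a stable state. Negating it if necessary, assume $\sigma_\rho=1$. Each inner vertex of a conductor copies its parent, so every conductor delivers the state of its root. The conductors leaving a pin $v$ contribute less than $\lambda_v+1$ in absolute value to its excitation, because $H$ has fewer than $N^2$ edges. By integrality we have:

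(∗) A node $v$ is settled in $\mathcal W'$ provided that each path $P_e$ at $v$ contributes to $v$ what the link $e$ would.

In particular, nodes without links are settled. So the tree supplies the correct biases, and the gates compute the $\gamma_e$ correctly.

Suppose $\mathcal W$ has an unsettled node, and let $x$ be the first. Let $e$ be a link at $x$, of weight $w$. The far end of $P_e$ contributes $|w|\gamma_e$ to its neighbor on $P_e$. That neighbor also receives $\eta\gamma_e$ from the conductor, and at most $|w|$ in absolute value from its other path edge. Its state is therefore $\gamma_e$. By induction, all inner vertices of $P_e$ have state $\gamma_e$, so $P_e$ contributes to $x$ exactly what $e$ would. By (∗), $x$ is settled in $\mathcal W'$, a contradiction. The pins therefore carry a settled state of $\mathcal W$. □

### 4.2 Finding Boards

A *dominating $K_\nu$-model* is a sequence of $\nu$ disjoint, nonempty, connected sets, each of which dominates all later ones. Illingworth and Wood [12] introduced these models and showed that large constant average degree forces them; see [9] for a much better bound on that degree. We need a model with few vertices, as is known for ordinary minors [20].

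**Lemma 4.3** *A graph with at most $N$ vertices and at least $64^\nu$ times as many edges as vertices has a dominating $K_\nu$-model on at most $(\log N+3)^\nu$ vertices. It can be found in polynomial time.*

PROOF: Suppose the ratio of edges to vertices is at least $d\ge64$. Pass to a connected subgraph of minimum degree at least $d$, and take a breadth-first tree with levels $V_0,V_1,\dots$. Some $i\le\log N$ has $|V_{\le i+1}|\le2|V_{\le i}|$. The set $U=V_{\le i+1}$ then spans at least $d|U|/4$ edges, of which at least $d|U|/8$ are not tree edges.

Assign each of these to the smaller level of its two ends. For some $j\ge1$, the set $U_j=U\cap(V_j\cup V_{j+1})$ is nonempty and at least $d|U_j|/16$ edges are assigned to level $j$.

Mark each vertex of $V_j$ independently with probability $1/2$. Let $T$ consist of $V_{<j}$ and the marked vertices. Let $Q$ consist of the unmarked vertices of $V_j$ and the vertices of $U\cap V_{j+1}$ whose parent is marked. Then $T$ is a subtree of depth at most $\log N+1$ that dominates $Q$. Each assigned edge lies within $Q$ with probability $1/4$. The method of conditional expectations finds a marking for which $Q$ is nonempty and has ratio at least $d/64$.

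Repeating inside $Q$ gives trees $T_1,\dots,T_\nu$. Replace $T_\nu$ by its root. Then, for $i=\nu-1,\dots,1$, keep in $T_i$ only one path from the root to a neighbor of each vertex kept in later trees. Each step multiplies the total size by at most $\log N+3$. □

The next lemma and its proof are essentially due to Robertson and Seymour [18]. We include the proof because we need its running time and the count of branch sets.

**Lemma 4.4** *Let $Z$ be free with respect to a $K_t$-model in $G$, where $|Z|=z$ and $t\ge2z$. In polynomial time one can find $z$ disjoint connected sets, each containing exactly one vertex of $Z$ and a whole branch set disjoint from $Z$, that together meet at most $2z$ branch sets.*

PROOF: Freeness puts $Z$ in the component containing the model. Restrict to that component, and enlarge the branch sets until they partition it. We use induction on $|V(G)\setminus Z|$.

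Suppose an edge $e$ inside a branch set has an end outside $Z$. If $Z$ stays free when $e$ is contracted, contract it and recurse. Otherwise some set $C$ of exactly $z$ vertices, including both ends of $e$, blocks $Z$. Let $G'$ be $G[C\cup\beta(C)]$ with $C$ made into a clique. The branch sets restrict to a $K_t$-model in $G'$.

The set $C$ is free in $G'$. Indeed, if a smaller set $X$ blocked it, a restricted branch set $B$ missing $X$ would miss $C$, and so would be an original branch set. There is a path from $Z$ to $B$ in $G-X$. Its portion from its last vertex in $C$ lies in $G'-X$, a contradiction.

Since $|\beta(C)|<|V(G)\setminus Z|$, we may recurse on $G'$ and $C$. Each resulting set contains just one vertex of $C$, so it uses no added edge. Attach the paths given by (F3). They avoid $\beta(C)$, so they meet only branch sets that meet $C$, and these have been counted already.

If there is no such edge $e$, every branch set is either a subset of $Z$ or a single vertex outside $Z$. There are at least $z$ of the second kind. A set of fewer than $z$ vertices covering all edges between them and $Z$ would block $Z$. By König's theorem, $Z$ can be matched into them, and the matching edges are the required sets. □

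Sockets will be chosen one at a time. The following two lemmas prevent a new socket from cutting off the old ones, and the old ones from cutting off the new one.

**Lemma 4.5** *Let $Z$ be free, let $r\ge1$, and let $t>3r|Z|$. In polynomial time one can find a set $S$ that blocks $Z$, with $|S|\le2r|Z|$, such that every blocker $X$ of $Z$ with $|X|<r$ has at least $|Z|$ vertices outside $\beta(S)$.*

PROOF: If $Z$ is empty, take $S$ empty. Otherwise maintain a free set $S$ that blocks $Z$, and a weighted family of paths from $Z$ to $S$. The paths avoid $\beta(S)$, have total weight $|Z|$, and put weight at most 1 on each vertex. Let $\mu(s)$ be the weight ending at $s\in S$. Initially $S=Z$ and the paths are trivial.

Suppose $\mu(s)>1/r$. Since $S\setminus\{s\}$ does not block $S$, the vertex $s$ has a neighbor $u\in\beta(S)$. If $S\cup\{u\}$ is free, add $u$ to $S$ and extend half of the weight ending at $s$ along $su$. Otherwise a smallest blocker $C$ of $S\cup\{u\}$ is free and has exactly $|S|$ vertices. In that case extend the paths to $C$ by (F3), and replace $S$ by $C$.

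Each step shrinks $\beta(S)$, and only $S$ and $\mu$ need be stored. At the end $1/(2r)<\mu(s)\le1/r$ for every $s\in S$, so $|S|<2r|Z|$.

If $X$ blocks $Z$, every path either meets $X\setminus\beta(S)$ or ends in $S\setminus\beta(X)$. By (F2),
$$|Z|\le|X\setminus\beta(S)|+|X|/r<|X\setminus\beta(S)|+1.\qquad\square$$

**Lemma 4.6** *Let $H$ be $p$-connected with maximum degree $\Delta$. Let $S_0\subseteq V(H)$, put $M=(2p+1)^p(\Delta+1)|S_0|$, and suppose $t>M+3p$. In polynomial time one can find $S^*\supseteq S_0$ with $|S^*|\le M$ such that*
$$\beta(S^*)\setminus X\subseteq\beta(S_0\cup X)\quad\text{whenever }|X|<p.$$

PROOF: Let $S_1$ consist of $S_0$ and its neighbors. For $j=1,\dots,p$, consider each $a\in S_j$ that has a neighbor in $\beta(S_j)$. The set $\{a\}$ is free in $H-(S_j\setminus\{a\})$. Apply Lemma 4.5 there with $r=p$. Form $S_{j+1}$ by adding all the resulting sets to $S_j$. Put $S^*=S_{p+1}$.

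Suppose $v\in\beta(S^*)\setminus X$ lies in a component $K\ne\beta(S_0\cup X)$ of $H-S_0-X$. As $H-X$ is connected, $K$ contains a neighbor of $S_0$, and so meets every $S_j$ with $j\ge1$.

Fix $1\le j\le p$. Walk in $K$ from $v$ until the first vertex $a\in S_j$. Then $a$ has a neighbor in $\beta(S_j)$. Moreover, $X\cap\beta(S_j)$ blocks $a$ in $H-(S_j\setminus\{a\})$. For otherwise some path from $a$ to a branch set missing $S_j\cup X$ would lie in $\{a\}\cup(\beta(S_j)\setminus X)$, which would put that branch set in $K$.

By Lemma 4.5, $X$ meets $\beta(S_j)\setminus\beta(S_{j+1})$. These $p$ sets are disjoint, contradicting $|X|<p$. □

**Lemma 4.7** *There is a constant $\kappa$ with the following property. Let $H$ be a $k$-connected graph with $N$ vertices and maximum degree $\Delta$, and put $L=\lceil(\log N+3)^{4p}\rceil$. Given a $K_t$-model in $H$ with $t\ge\kappa\Delta m^2L$, one can find an $m$-board in polynomial time.*

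PROOF: We construct disjoint sockets of at most $L$ vertices each, with one *terminal* chosen in every port. Let $Z$ be the set of terminals chosen so far, and let $D$ be the set of all other socket vertices. The invariant is that $Z$ is free in $H-D$.

Once there are $m$ sockets, apply Lemma 4.4 to $Z$ in $H-D$, and add each resulting set to the port of its terminal. Every port then contains a branch set, so we have a board. It remains to show how to add one socket.

*Choosing a site.* Apply Lemma 4.5 to $Z$ in $H-D$ with $r=mp+L$, obtaining $S$. Put $S_0=D\cup S$, so that $|S_0|=O(m^2L)$. Lemma 4.6 gives $S^*$ of size $O(\Delta m^2L)$. For large $\kappa$ both lemmas apply, and every set deleted below has fewer than $t$ vertices.

Let $W=\beta(S^*)$, and let $E$ be the number of edges within $W$. Since $W$ contains at least $t-|S^*|$ branch sets, $E\ge\binom{t-|S^*|}{2}\ge\Delta|S^*|$ for large $\kappa$. Summing degrees gives
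$$k|W|\le2E+\Delta|S^*|\le3E.$$
By Lemma 4.3, $W$ contains a dominating $K_{4p}$-model whose vertex set $Y$ has size at most $L$.

*Forming the socket.* Let $C$ be a smallest blocker of $Y$ in $H-S_0$. It is free in that graph, and $|C|\le L$. Form $G'$ from $H-S_0-\beta(S_0\cup C)$ by adding $p$ new vertices, each adjacent to all of $C$.

The new vertices are free in $G'$ with respect to the dominating model. To see this, let $|X|<p$. Then $X$ misses a new vertex and some set $T$ of the dominating model. By Lemma 4.6, a path in $H-S_0-X$ leads from $T$ to a branch set of the $K_t$-model that misses $S_0\cup X\cup C$. This path meets $C$, and it stays in $G'$ until it does. Hence $T$ is joined to a new vertex in $G'-X$.

Lemma 4.4 now gives disjoint connected sets $R_1,\dots,R_p$ in $G'$ that leave at least $2p$ sets of the dominating model untouched. Take the first $p$ untouched sets as ports. Take one vertex from each of the last $c$ as a pin. Join each pair of pins through its own untouched set lying between these two groups. Domination makes this a socket.

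Each $R_i$ contains a new vertex and a whole set of the dominating model. It therefore contains a path from a vertex of $C$ to a neighbor of port $i$. Choose the adjacent vertex of that port as its terminal. Let $Z'$ be the set of these $p$ terminals, and let $Y'$ be the rest of the socket. The socket lies in $\beta(S_0)$, so it is disjoint from $D\cup Z$.

*Checking the invariant.* Suppose $X$ blocks $Z\cup Z'$ in $H-D-Y'$, with $|X|<|Z|+p$. Choose a branch set $B$ of the $K_t$-model that misses $S_0\cup C\cup X\cup Y$. Prolong the $p$ paths just found along a fan from $C$ to $B$ in $H-S_0$. This gives $p$ paths from $Z'$ to $B$ that are disjoint outside $B$, avoid $Y'$, and lie in $\beta(S_0)$. Each must meet $X$, so $X$ has at least $p$ vertices inside $\beta(S_0)$.

On the other hand, $X\cup Y'$ blocks $Z$ in $H-D$ and has fewer than $r$ vertices. By the choice of $S$, at least $|Z|$ of these vertices are outside $\beta(S_0)$. None of them belongs to $Y'$. Hence $|X|\ge|Z|+p$, a contradiction. □

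### 4.3 Hard Interconnection Graphs

Lemmas 4.2 and 4.7 combine to give our main theorem.

**Theorem 4.8** *There are constants $k$ and $\alpha$ and a polynomial-time algorithm with the following property. Its input is a LocalOpt instance of size $n$, a $k$-connected graph $H$ with $N$ vertices and maximum degree $\Delta$, and a $K_t$-model in $H$ with*
$$t\ge\Delta\,(n\log N)^\alpha.$$
*Its output is a Hopfield network on $H$, with zero thresholds, from any stable state of which a solution of the instance can be read in polynomial time.*

**Theorem 4.9** *On every pliable class of $k$-connected graphs of maximum degree $N^{o(1)}$, finding a stable state is PLS-complete, even with zero thresholds.*

PROOF: Pliability supplies a $K_t$-model in a graph with $t\le N\le t^{O(1)}$. Then $\Delta(\log N)^\alpha=t^{o(1)}$, so Theorem 4.8 applies for some $t$ polynomial in $n$. □

At this connectivity, large treewidth already forces a large clique minor.

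**Theorem 4.10** *Consider a class of $k$-connected graphs of maximum degree $N^{o(1)}$ in which a member of treewidth at least $\tau$ can be constructed in time polynomial in $\tau$. Finding a stable state on this class is PLS-complete under randomized reductions, even with zero thresholds.*

PROOF: Chekuri and Chuzhoy [5] give a randomized polynomial-time algorithm that, with high probability, finds a wall of size $\tau^{\Omega(1)}$. Given a wall of size $\Theta(\Delta t(\omega+t))$, an algorithm of Chuzhoy [6, Theorem 2.5] finds in polynomial time either a $K_t$-model or a flat wall of size $\omega$. We show that a flat wall has $\omega=O(\log N)$. Taking $\omega$ above this bound then yields a $K_t$-model with $t=\tau^{\Omega(1)}$, and Theorem 4.8 applies.

Flatness provides a separation $(A,B)$ with the wall in $B$, where $A\cap B$ lies on the outer cycle of the wall and has at least four vertices. Furthermore, $H[B]$ becomes planar after parts that are cut off from $A\cap B$ by at most three vertices are replaced by cliques on those vertices. Since $H$ is 4-connected, no vertex is cut off in this way. So $H[B]$ is itself planar.

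The wall has $\Omega(\omega)$ disjoint concentric cycles, each separating a central vertex $v$ from the outer cycle in the drawing. Hence a ball of radius $\Omega(\omega)$ about $v$ lies in $B\setminus A$. Let $n_j$ be the size of the ball of radius $j$. In this range, planarity and the minimum degree give $kn_j\le6n_{j+1}$. Thus $N\ge2^{\Omega(\omega)}$. □

Conversely, treewidth $N^{o(1)}$ allows dynamic programming to find a state of minimum energy in $2^{N^{o(1)}}$ arithmetic operations. Such a class cannot be PLS-complete unless all of PLS has subexponential algorithms.

We finish with some particular graphs, for which the reduction is deterministic.

**Theorem 4.11** *The following hold with zero thresholds.*

*(a) For each fixed $d\ge k$ there is $\varepsilon>0$ such that, for all but a vanishing fraction of the $d$-regular graphs $H$ on $N$ vertices, every LocalOpt instance of size at most $N^\varepsilon$ reduces in polynomial time to finding a stable state on $H$.*

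*(b) Finding a stable state is PLS-complete on hypercubes, and on a family of bounded-degree graphs of girth $\Omega(\log N)$.*

PROOF: Alon, Seymour and Thomas [1] find in polynomial time either a $K_t$-model or a set of at most $t^{3/2}N^{1/2}$ vertices whose removal leaves components of size at most $N/2$. Take $t=\lfloor N^{1/4}\rfloor$. By Theorem 4.8, it suffices that the graphs be $k$-connected and have no such separator of size $N^{7/8}$.

Almost all $d$-regular graphs are $d$-connected expanders [2]. The hypercube is $(\log N)$-connected, and its separators have size $\Omega(N/\sqrt{\log N})$ [11]. The Ramanujan graphs of [15] are constructible expanders of logarithmic girth, available in arbitrarily large fixed degrees. They are vertex-transitive, so their connectivity is at least two thirds of their degree [21]. □

## Conclusion

When does a large clique minor make Hopfield networks hard? Unless PLS is tractable, it need not do so at connectivity two. For graphs of degree $N^{o(1)}$, a constructible clique minor of polynomial size always does so once the connectivity reaches an absolute constant.

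Our constant is enormous, so the results cover the hypercube but not the other fixed topologies listed in [16]. We do not know the least constant that works, or whether the restriction on degree can be removed.
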